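\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{\bf A Jacobi criterion for time optimality of\\ broken extremals with control in a ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time minimization is considered for control-affine systems with control in a Euclidean ball, in any dimension, along an extremal with finitely many nondegenerate interior switchings. Jacobi fields may blow up logarithmically at a switching. We give a rule for continuing them, and conditions on the continued fields. Together with a bracket identity, automatic on the disk, these conditions imply strict strong local optimality, for normal and abnormal extremals. In corank one their non-strict form is necessary. For normal extremals of corank one they are equivalent to a growth of the final time of order $\nu^2/\log(1/\nu)$, where $\nu$ is the $L^1$ distance between controls; this order is sharp when there are at least two controls. On the disk, short arcs through a nondegenerate switching are shown to be globally optimal whenever the three vector fields are independent there.
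\end{abstract}

\section{INTRODUCTION}
This paper concerns minimum time problems for control-affine systems whose control ranges in the unit ball of $\R^m$. We ask when an extremal with a discontinuous control is locally optimal. For smooth extremals the answer is given by conjugate points \cite{AS}. Second order conditions are also known for bang-bang controls \cite{ASZ,MO}. Recently, Agrachev and Motta \cite{AM} obtained necessary and sufficient Jacobi conditions for normal extremals that switch transversally between smooth Hamiltonians, a situation in which the extremal flow is Lipschitz. For the ball with $m\ge2$ this structure is lost. The switching locus has higher codimension, the Legendre form tends to zero at the switching, and the flow need not be Lipschitz \cite{AB1,CFOR}. Jacobi curves at a zero of the Legendre form were described by Agrachev and Beschastnyi \cite{ABe}, for scalar variations and analytic data.

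The closest results are those of \cite{AB2} and \cite{CO}. Agrachev and Biolo \cite{AB2} prove optimality of short broken arcs in three cases: normal extremals of contact systems in dimension three; normal extremals whose covector annihilates the Lie algebra of the controlled fields, under a rank assumption; and $m=2$ when the covector annihilates the bracket of the two controlled fields. Caillau and Orieux \cite{CO} state a sufficient determinant test for longer arcs. It concerns normal extremals with one switching, in dimension four with $m=2$. It assumes a rank condition on brackets, and that the initial fibre is transverse to the stratum of switching extremals. As printed, their matrix contains the derivative along the radial direction of the fibre, which is zero by homogeneity. Once that column is discarded, one column is missing.

Theorem~\ref{main} below applies in every dimension, with any number of nondegenerate interior switchings, and needs neither normality, nor the rank condition, nor transversality. It has a converse in corank one, and it gives the exact order of growth for normal extremals of corank one when $m\ge2$. Corollary~\ref{det} is the resulting determinant test. The missing column turns out to be a Jacobi field that starts at the switching, and a sign condition appears there. Corollary~\ref{short} covers short arcs on the disk in every dimension and for every value of the bracket allowed at such a switching, provided the three fields are independent. We do not build a field of extremals, and we do not use the results of \cite{CO}. The main step is the exact identity \eqref{area} for the cost of an arbitrary control near a switching.

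\section{The smooth theory}
Let $F_0,\dots,F_m$ be smooth vector fields on an $n$-dimensional manifold $M$, and write $F_v=\sum_{i\ge1}v_iF_i$. The problem is
\begin{equation}\label{sys}
\dot x=F_0(x)+F_u(x),\qquad |u|\le1,\qquad x(0)=x_0,\quad x(T')=x_f,\qquad T'\to\min .
\end{equation}
Put $H_i=\la p,F_i\ra$, $H_I=(H_1,\dots,H_m)$ and $H^{\max}=H_0+|H_I|$. Fix a Pontryagin extremal $\bar z=(\bar x,\bar p)$ on $[0,T]$, with control $\bar u$. Then
\[
\phi:=H_I(\bar z)=\rho\,\bar u,\qquad \rho:=|\phi| ,
\]
and $\bar H:=H^{\max}(\bar z)\ge0$ is constant. The extremal is \emph{normal} if $\bar H>0$. We shall have $\rho(T)>0$, so we extend $\bar z$ smoothly a little beyond $T$. Set $p_f=\bar p(T)$ and $f=\dot{\bar x}(T)$.

A \emph{competitor} is an admissible pair $(x,u)$ on some $[0,T']$ that joins $x_0$ to $x_f$. For any control on $[0,T']$ we write
\[
\nu=\int_0^{T'}|u-\bar u|\,\dd t .
\]

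We use the moving frame of \cite{AS}. Let $P_t$ be the flow of $F_0+F_{\bar u(t)}$ from time $T$ to time $t$, and take a chart centred at $x_f$. Then $q(t)=P_t^{-1}(x(t))$ solves $\dot q=G_t(q)(u-\bar u)$, $q(0)=0$. The matrix $G_t$ and its $q$-derivatives are Lipschitz in $t$. Define matrices $g_t$ and $b_t$ by
\[
g_t=G_t(0),\qquad G_t(q)^\top p_f=\phi(t)+b_tq+O(|q|^2).
\]
The cotangent lift of $P_t$ identifies $T_{\bar z(t)}T^*M$ with the space of pairs $\zeta=(y,\eta)\in\R^{2n}$. Put $\pi\zeta=y$ and $\omega(\zeta,\zeta')=\la\eta,y'\ra-\la\eta',y\ra$. The differential of $H_I$ and the Hamiltonian vector of $\la v,H_I\ra$ become
\[
\ell_t\zeta=b_ty+g_t^\top\eta,\qquad Z_tv=(g_tv,-b_t^\top v).
\]
Define $h\in\R^m$ and a skew-symmetric matrix $A$, both functions on $T^*M$, by $\la h,v\ra=\la p,[F_0,F_v]\ra$ and $\la Av,v'\ra=\la p,[F_v,F_{v'}]\ra$. Along $\bar z$,
\begin{equation}\label{basic}
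\dot\phi=h+A\bar u,\qquad \omega(\zeta,Zv)=\la\ell\zeta,v\ra,\qquad \ell Z=bg-(bg)^\top=A .
\end{equation}

Where $\rho>0$, let $\Pi$ be the orthogonal projection onto $\bar u^\perp$. In the moving frame the maximized Hamiltonian is $|H_I|-\la\bar u,H_I\ra$, with quadratic part $|\Pi\ell\zeta|^2/2\rho$. So the linearized extremal system, or Jacobi equation, is
\begin{equation}\label{jac}
\dot\zeta=Zv,\qquad v=\rho^{-1}\Pi\ell\zeta .
\end{equation}
If $\rho$ never vanishes, the classical test \cite{AS} follows the solutions with $\pi\zeta(0)=0$ and detects the times at which their projections lose rank. At a zero of $\rho$, equation \eqref{jac} is singular.

\section{Setting}
Let $\Sigma=\{H_I=0\}$, and let $\Sigma_-$ be the set of points of $\Sigma$ at which $h\notin\{Au:|u|\le1\}$. For $m=2$, with $H_{ij}=\la p,[F_i,F_j]\ra$, this reads $H_{12}^2<H_{01}^2+H_{02}^2$, as in \cite{CO}. Our standing assumption, which is what we mean by nondegenerate interior switchings, is
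\begin{equation}\tag{A}
\bar z\ \text{meets }\Sigma,\ \text{and does so only at times in }(0,T)\text{ and at points of }\Sigma_- .
\end{equation}
At a point of $\Sigma_-$ there are a unique $d>0$ and unit vectors $u_-\ne u_+$ such that
\begin{equation}\label{upm}
h+Au_\pm=\pm d\,u_\pm .
\end{equation}
Indeed, $|(\pm d-A)^{-1}h|^2=\la(d^2-A^2)^{-1}h,h\ra$ decreases from a limit in $(1,+\infty]$ to $0$ as $d$ runs over $(0,\infty)$; see \cite{AB1}. We write
\[
e=u_--u_+,\qquad \gamma=\la u_-,u_+\ra<1,\qquad \kappa=d/(1-\gamma),
\]
and $\Pi_\pm$ for the projection onto $u_\pm^\perp$. Note that $\R^m=u_-^\perp\oplus\R e$ and $Ae=-d(u_-+u_+)$.

The first lemma is a quantitative form of the description of switchings in \cite{AB1,CFOR}.

\begin{lemma}\label{reg}
The function $\rho$ has finitely many zeros $t_1<\dots<t_N$. Near each of them, $\rho=d|t-t_k|+O(|t-t_k|^2)$ and $\bar u(t_k\pm0)=u_\pm$. Off these times, $\dot{\bar u}$ is bounded.
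\end{lemma}
\begin{proof}
Move a zero to $t=0$, freeze $h$ and $A$ there, and take $t>0$. Put $r=1-\la u_+,\bar u\ra\ge\frac12|\bar u-u_+|^2$. The function $\rho r=\rho-\la u_+,\phi\ra$ is Lipschitz. By \eqref{basic} and \eqref{upm}, almost everywhere,
\[
\tfrac{\dd}{\dd t}(\rho r)=\la\bar u-u_+,\dot\phi\ra=-d\,r+O(t\sqrt r)\le-\tfrac d2\,r+Ct^2 .
\]
Hence $\int_0^tr=O(t^3)$, so $\int_0^t|\bar u-u_+|=O(t^2)$ and $\phi=t\,d\,u_++O(t^2)$. It follows that $\bar u=u_++O(t)$ and $\rho\dot{\bar u}=\Pi\dot\phi=O(t)$. The case $t<0$ is symmetric. In particular the zeros are isolated.
\end{proof}

The switching times $t_k$ cut $[0,T]$ into \emph{arcs}. Objects attached to $t_k$ carry the index $k$ when needed. The equation $\dot O=(\dot{\bar u}\bar u^\top-\bar u\dot{\bar u}^\top)O$, $O(0)=I$, defines a Lipschitz rotation such that $O^\top\bar u$ is constant on each arc. The substitution $u\mapsto O^\top u$ preserves the ball, $\nu$, the solutions of \eqref{jac}, relation \eqref{upm}, the last two identities in \eqref{basic}, and the Lipschitz regularity of $G_t$. In the proofs we therefore take $\bar u$ \emph{constant on each arc}.

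Our first condition is of Goh type \cite{Goh}. It is automatic for $m\le2$:
\begin{equation}\tag{G}
H_{0i}H_{jl}+H_{0j}H_{li}+H_{0l}H_{ij}=0\quad\text{at every switching, for }1\le i<j<l\le m .
\end{equation}

\begin{lemma}\label{goh}
At a switching, the following are equivalent: the identities in {\rm(G)}; the relation $\Pi_-A\Pi_-=0$; and
\begin{equation}\label{Aform}
A=\kappa\,(u_-u_+^\top-u_+u_-^\top).
\end{equation}
\end{lemma}
\begin{proof}
The identities say that $h\wedge A=0$. As $h\neq0$, they give $A=ha^\top-ah^\top$ for some $a$. By \eqref{upm}, $u_-$ lies in the span of $h$ and $a$. So $A=u_-a'^\top-a'u_-^\top$ for some $a'$, and $\Pi_-A\Pi_-=0$. Next, if $\Pi_-A\Pi_-=0$, the difference of the two sides of \eqref{Aform} is a skew form that vanishes on $u_-^\perp$ and has $e$ in its kernel. It is therefore zero. Finally, \eqref{Aform} and \eqref{upm} put $h$ in the span of $u_\pm$, so $h\wedge A=0$.
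\end{proof}

The following definitions are made under (G). Let $\cT$ be the ordered set obtained from $[0,T]$ by splitting each $t_k$ into two points $t_k^-<t_k^+$. It is the disjoint union of the closed arcs. At $t_k$ put
\[
\vartheta_k(\zeta)=\la u_-,\ell\zeta\ra/d,\qquad \Theta_k\zeta=\zeta+\vartheta_k(\zeta)\,Ze .
\]

\begin{definition}[Broken Jacobi fields]
A \emph{broken Jacobi field} on $[0,s]$, $s\in\cT$, solves \eqref{jac} inside the arcs, has finite one-sided limits at the switchings, and satisfies $\pi\zeta(0)=0$ and
\begin{equation}\label{jump}
\zeta(t_k^-)=\zeta(t_k-0)+Za_k,\qquad \zeta(t_k+0)=\zeta(t_k^+)=\Theta_k\zeta(t_k^-),
\end{equation}
for some vectors $a_k\perp u_-$. It is \emph{proper} if all $a_k$ vanish. It is \emph{trivial} if, in addition, $v=0$ in \eqref{jac} and all $\vartheta_k(\zeta(t_k^-))$ vanish. We denote by $L_s$ the space of values $\zeta(s)$ of broken Jacobi fields on $[0,s]$.
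\end{definition}

The map $\Theta_k$ is the usual jump of bang-bang theory. The rest of the rule discards the solutions that blow up, and replaces them with the free vectors $Za_k$.

\begin{lemma}\label{fields}
Assume {\rm(G)}, and consider \eqref{jac} on one side of $t_k$.
\begin{itemize}
\item[(a)] For a solution $\zeta$, the following are equivalent near $t_k$: $\zeta$ has a finite limit; $\Pi\ell\zeta\to0$; $v$ is bounded; $\int\rho|v|^2<\infty$.
\item[(b)] Every vector of $\ker\Pi_\pm\ell_{t_k}$, with the sign of the chosen side, is the limit of exactly one solution.
\end{itemize}
Moreover, $\Theta_k$ is injective on $\ker\Pi_-\ell_{t_k}$, and every $L_s$ is Lagrangian.
\end{lemma}
\begin{proof}
Take $t_k=0$ and put $\psi=\Pi\ell\zeta$. Then $\dot\psi=\Pi\dot\ell\zeta+\rho^{-1}\Pi A\Pi\psi$, and $\Pi A\Pi=O(t)$ by \eqref{Aform}. Thus $|\dot\psi|\le C|\zeta|$ and $|\dot\zeta|\le C|\psi|/|t|$. Gronwall's lemma, with the integrable coefficient $C|t|^{-1/2}$, bounds $|\psi|+|t|^{1/2}|\zeta|$ as $t\to0$. Successively we get, for some $\psi_0$,
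\[
\zeta=O(\log|t|),\qquad \psi=\psi_0+O(t\log|t|),\qquad \dot\zeta=\frac{Z_0\psi_0}{d|t|}+O(\log|t|).
\]
If $\psi_0=0$, then $\zeta$ converges, so $\psi=O(t)$ and $v$ is bounded. If $\psi_0\ne0$, then $\int\rho|v|^2=\infty$. If $\zeta\to\zeta_0$, then $Z_0\psi_0=0$ and $|\psi_0|^2=\omega(\zeta_0,Z_0\psi_0)=0$. This proves (a).

For (b), the solutions with limit $\zeta_0$ correspond to the bounded solutions of
\[
\rho(t)v(t)=\Pi(\ell_t-\ell_0)\zeta_0+\int_0^t\Pi\ell_tZ_s\Pi\,v(s)\,\dd s .
\]
The kernel is $O(t)$ for $|s|\le|t|$. So this is a fixed point equation for a contraction of $L^\infty$ on a short interval.

The space $L_0$ is Lagrangian, and \eqref{jac} preserves $\omega$. Let $L$ be a Lagrangian space of solutions on the arc ending at $t_k$. Let $\Gamma$ consist of the solutions $\zeta_a$ with limit $Z_0a$, $a\perp u_-$. It is isotropic by Lemma~\ref{goh}. Since $\zeta_a=Z_ta+O(t)$, every solution satisfies $\omega(\zeta,\zeta_a)=\la\psi_0,a\ra$. Hence the convergent solutions form the skew-orthogonal space $\Gamma^\angle$, and $L_{t_k^-}$ is the space of limits of $(L\cap\Gamma^\angle)+\Gamma$. It is Lagrangian. (This operation on Lagrangian spaces is the one used in \cite{ABe}.) Finally, if $\Pi_-\ell\zeta=0$, then
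\[
\ell\zeta=d\,\vartheta_k(\zeta)\,u_-,\qquad \ell\Theta_k\zeta=-d\,\vartheta_k(\zeta)\,u_+,\qquad \omega(\zeta,Ze)=d(1-\gamma)\vartheta_k(\zeta).
\]
So $\Theta_k$ maps $\ker\Pi_-\ell$ injectively into $\ker\Pi_+\ell$, and preserves $\omega$ there.
\end{proof}

Consider the vectors $g_tv$ with $v\perp\bar u(t)$, placed at the times $t$ interior to the arcs; the vectors $g_{t_k}e_k$, placed between $t_k^-$ and $t_k^+$; and $f$, placed after $T$. Let $R_s$ be the span of those placed before $s\in\cT$, and $R'_s$ the span of those placed after $s$. We have $\pi L_s\subset R_s\subset p_f^\perp$. The extremal has \emph{corank one} if $R_T=p_f^\perp$.

\begin{definition}
The \emph{Jacobi condition} (J) consists of:
\begin{itemize}
\item[(J1)] $R_s\cap R_s'\subset\pi L_s$ for every $s\in\cT$;
\item[(J2)] $1+\vartheta_k(\zeta)\ge0$ whenever $\zeta\in L_{t_k^-}$ and $\pi\zeta=g_{t_k}e_k$;
\item[(J3)] $\dd H^{\max}(\zeta)\ge0$ whenever $\zeta\in L_T$ and $\pi\zeta=f$.
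\end{itemize}
The \emph{nondegeneracy condition} (N) requires that $f\ne0$, and that every proper broken Jacobi field on $[0,T]$ with $\pi\zeta(T)\in\R f$ and $\dd H^{\max}(\zeta(T))=0$ be trivial.
\end{definition}

Condition (J1) expresses the absence of interior conjugate times without any controllability assumption, in the spirit of Kratz's image condition \cite{Kr}. Condition (J3) is void for normal extremals, because $\la p_f,f\ra=\bar H$.

\begin{theorem}\label{main}
Let $\bar z$ be an extremal of \eqref{sys} satisfying {\rm(A)}.
\begin{itemize}
\item[(i)] Assume {\rm(G)}, {\rm(J)} and {\rm(N)}. There are $\eps,c>0$ such that every competitor other than the reference one, with $|T'-T|\le\eps$ and $\sup_{t\le T'}\operatorname{dist}(x(t),\bar x(t))\le\eps$, satisfies $0<\nu<1$ and
\begin{equation}\label{growth}
\bar H\,(T'-T)\ \ge\ c\,\frac{\nu^2}{\log(1/\nu)} .
\end{equation}
Thus $\bar x$ is a strict strong local minimizer. If $\bar H=0$, it is the only competitor in this neighbourhood.
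\item[(ii)] Assume corank one. If {\rm(G)} or {\rm(J)} fails, there are competitors with $T'<T$, $T'\to T$ and $\nu\to0$.
\item[(iii)] Assume that $\bar z$ is normal and of corank one. Then the conclusion of {\rm(i)} holds if and only if {\rm(G)}, {\rm(J)} and {\rm(N)} hold. If moreover $m\ge2$, there are competitors with $0<\nu\to0$ and $0<T'-T\le C\nu^2/\log(1/\nu)$.
\end{itemize}
\end{theorem}

\section{Proof of Theorem \ref{main}}
\subsection{The second variation}
For a control $u$ on $[0,T']$, put $\delta u=u-\bar u$, extended by zero after $T'$, and $r=-\la\bar u,\delta u\ra$. The constraint $|u|\le1$ means $|\delta u|^2\le2r$. Let
\[
y_u(t)=\int_0^tg\,\delta u,\qquad \Phi(u)=\int\rho r-\int\la by_u,\delta u\ra .
\]
We have $q=y_u+O(\nu^2)$ and $\frac{\dd}{\dd t}\la p_f,q\ra=\la\phi+bq+O(|q|^2),\delta u\ra$. Hence $-\la p_f,q(T')\ra=\Phi(u)+O(\nu^3)$.

The target is reached exactly when $\Delta:=q(T')-P_{T'}^{-1}(x_f)$ vanishes. In terms of the unrotated control, with $X=F_0+F_{\bar u(T)}$ and $\sigma=T'-T$,
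\[
P_{T'}^{-1}(x_f)=-\sigma f+\tfrac12\sigma^2\big(DX\,f-F_{\dot{\bar u}(T)}\big)+O(\sigma^3).
\]
Put $\chi=\la p_f,DX\,f\ra$. Since $\la\phi,\dot{\bar u}\ra=0$, we obtain
\begin{align}
\Delta&=y_u(T')+\sigma f+O(\nu^2+\sigma^2),\label{exp1}\\
-\la p_f,\Delta\ra&=\Phi(u)+\tfrac12\chi\sigma^2-\bar H\sigma+O(\nu^3+|\sigma|^3).\label{exp2}
\end{align}
Note also that at time $T$, for $\alpha\in\R$,
\begin{equation}\label{dH}
\dd H^{\max}(\alpha f,\eta)=\la\eta,f\ra+\alpha\chi .
\end{equation}

A \emph{variation} is a triple $w=(v,\xi,\sigma)$ with $v\in L^\infty(0,T;\R^m)$, $v\perp\bar u$, $\xi\in(\R^m)^N$ and $\sigma\in\R$. We attach to it the measure $\mu=v\,\dd t+\sum\xi_k\delta_{t_k}$ and the curve $y(t)=\int_{[0,t)}g\,\dd\mu$. Write $b_k,g_k$ for $b_{t_k},g_{t_k}$, and set
\begin{gather*}
S_k=b_kg_k+\kappa\,u_+u_-^\top,\qquad \cE(w)=y(T)+\sigma f,\\
Q(w)=\tfrac12\int\rho|v|^2-\int\la by,\dd\mu\ra-\tfrac12\sum_k\la S_k\xi_k,\xi_k\ra+\tfrac12\chi\sigma^2 .
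\end{gather*}
By \eqref{basic} and Lemma~\ref{goh}, condition (G) says that every $S_k$ is symmetric. We write $Q(\cdot,\cdot)$ for the polar form of $Q$. With or without (G), it is bounded for the norm
\[
|w|_*=\|v\|_{L^1}+\Big(\int\rho|v|^2\Big)^{1/2}+|\xi|+|\sigma| .
\]

A variation is \emph{critical} if $\cE(w)=0$. It is \emph{proper} if $\xi_k=\theta_ke_k$ for all $k$; the number $\theta_k$ is a shift of the switching time. A proper variation splits into a part before and a part after any $s\in\cT$, where $\xi_k$ sits between $t_k^-$ and $t_k^+$ and $\sigma$ sits after $T$. The images of these parts under $\cE$ fill $R_s$ and $R_s'$.

\begin{prop}\label{crit}
The form $Q$ is nonnegative on proper critical variations if and only if {\rm(G)} and {\rm(J)} hold. It is positive on the nonzero ones if and only if {\rm(N)} holds as well.
\end{prop}

The proof is postponed to the end of the section. Choose a partition of $[0,T]$ into intervals $I_k=[\alpha_{k-1},\alpha_k]$, with $t_k$ interior to $I_k$. Put
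\[
\tilde\xi_k=\mu(I_k),\qquad \|w\|^2=\int\rho|v|^2+\sum_k|\tilde\xi_k|^2+\sigma^2 .
\]
The completion $\cH$ is the Hilbert space of triples $(v,\tilde\xi,\sigma)$ with $v\perp\bar u$ and $v\in L^2(\rho\,\dd t)$. The next lemma shows that $Q$ is a Legendre form in the sense of Hestenes \cite{He}.

\begin{lemma}\label{hilb}
Assume {\rm(G)}. The maps $\cE$ and $Q$ extend continuously to $\cH$. So do $y(t)$ and $\int_{(t,T]}b^\top\dd\mu$, locally uniformly in $t\notin\{t_k\}$. The form $Q-\frac12\|\cdot\|^2$ is sequentially weakly continuous. Proper variations are dense in $\cH$.
\end{lemma}
\begin{proof}
On $I_k$ let $Y(t)=\mu([\alpha_{k-1},t))$. It equals $\int_{\alpha_{k-1}}^tv$ before $t_k$, and $\tilde\xi_k-\int_t^{\alpha_k}v$ after $t_k$. Moreover
\[
y(t)=y(\alpha_{k-1})+g_kY(t)+\int_{\alpha_{k-1}}^t(g-g_k)v,\qquad |g-g_k|+|b-b_k|\le C\rho .
\]
By the Cauchy--Schwarz inequality and induction on $k$,
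\begin{equation}\label{logb}
|Y(t)|+|y(t)|\le C\|w\|\,\big(1+\big|\log|t-t_k|\big|\big)^{1/2}.
\end{equation}
The same argument applies to $\int_{(t,T]}b^\top\dd\mu$.

On $I_k$, the measure $\la u_-,\mu\ra$ is carried by $\{s\ge t_k\}$ and $\la u_+,\mu\ra$ by $\{t\le t_k\}$. Their product gives no mass to $\{s<t\}$. As $S_k$ is symmetric,
\[
\int_{I_k}\la b_kg_kY,\dd\mu\ra=\tfrac12\la S_k\tilde\xi_k,\tilde\xi_k\ra-\tfrac12\la S_k\xi_k,\xi_k\ra .
\]
Fubini's theorem now gives
\begin{multline}\label{Qreg}
Q(w)=\tfrac12\int\rho|v|^2+\tfrac12\chi\sigma^2-\sum_k\Big[\la b_ky(\alpha_{k-1}),\tilde\xi_k\ra+\tfrac12\la S_k\tilde\xi_k,\tilde\xi_k\ra\\
+\int_{I_k}\big\la v,\ (b-b_k)y+(g-g_k)^\top b_k^\top(\tilde\xi_k-Y)\big\ra\Big].
\end{multline}
Along a weakly convergent sequence, $y$ and $Y$ converge pointwise. By \eqref{logb} and dominated convergence, they converge in $L^2$. This gives both continuity statements for $Q$.

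For $a\perp u_-$, let $v_j=a/(j|t-t_k|)$ where $\exp(-2j)\le t_k-t\le\exp(-j)$, and $v_j=0$ elsewhere. Then $\int v_j=a$ and $\int\rho|v_j|^2\to0$. So $(v_j,0,0)$ converges in $\cH$ to the pure impulse $\xi_k=a$. Density follows from $\R^m=u_-^\perp\oplus\R e$.
\end{proof}

Put $\cK=\ker\cE\subset\cH$. Since $\cK$ has finite codimension, proper critical variations are dense in it.

The last construction explains why the usual coercivity hypothesis cannot be used. If $A\ne0$ at $t_k$, then $e\in u_-^\perp+u_+^\perp$. A shift of $t_k$ can then be cancelled in $\cH$ by such functions $v_j$ on the two sides. So in that case $Q$ is never coercive on proper critical variations for the squared norm $\int\rho|v|^2+|\xi|^2$.

For $s\in\cT$, let $\cH_s\subset\cH$ be the closed subspace defined as follows: $\sigma=0$; $v=0$ after $s$; $\tilde\xi_k=\int_{I_k}v$ whenever $t_k^->s$; and $\tilde\xi_k\perp u_-$ if $s=t_k^-$. By the same construction, the proper variations located before $s$ are dense in $\cH_s$. Thus $\cE(\cH_s)=R_s$. Put $\cK_s=\cK\cap\cH_s$.

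The \emph{variation of a broken Jacobi field} on $[0,s]$ is the element of $\cH_s$ with $v$ as in \eqref{jac} and $\xi_k=a_k+\vartheta_k(\zeta(t_k^-))e_k$. The last term is omitted if $s=t_k^-$.

\begin{lemma}\label{link}
Assume {\rm(G)}, and let $w\in\cH_s$ and $\eta_s\in\R^n$. Then $2Q(w,w')=\la\eta_s,\cE(w')\ra$ for all $w'\in\cH_s$ if and only if $w$ is the variation of a broken Jacobi field with $\zeta(s)=(\cE(w),\eta_s)$. In that case $v$ is bounded.
\end{lemma}
\begin{proof}
Put $\eta(t)=\eta_s+\int_{(t,T]}b^\top\dd\mu$ and $\zeta=(y,\eta)$, so that $\dot\zeta=Zv$ inside the arcs. If $v$ and $v'$ are bounded, $\zeta$ jumps by $Z\xi_k$ at $t_k$. Fubini's theorem and $S_k=S_k^\top$ then give
\begin{equation}\label{polar}
2Q(w,w')-\la\eta_s,\cE(w')\ra=\int\la\rho v-\ell\zeta,v'\ra-\sum_k\big\la\ell\zeta(t_k-0)+\kappa\la u_+,\xi_k\ra u_-,\ \xi_k'\big\ra .
\end{equation}
If $\xi'=0$ and $v'$ vanishes near the switchings, this extends by continuity to all $w\in\cH_s$. So the identity in the statement forces \eqref{jac} on $[0,s]$. By Lemma~\ref{fields}(a), $v$ is then bounded, and \eqref{polar} holds in full.

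Write $\xi_k=a_k+\theta e$ with $a_k\perp u_-$. By \eqref{Aform}, the coefficient of $\xi_k'$ equals $\ell(\zeta(t_k-0)+Za_k)-d\,\theta\,u_-$. It is parallel to $u_-$, and it vanishes exactly when $\theta=\vartheta_k(\zeta(t_k^-))$. This is \eqref{jump}. If $s=t_k^-$, then $\xi_k'\perp u_-$ and no condition arises at $t_k$. Both implications follow.
\end{proof}

\subsection{Sufficiency}
Assume (G), (J) and (N). By Proposition~\ref{crit}, $Q\ge0$ on $\cK$. By Lemma~\ref{hilb}, the null space $\mathcal N$ of $Q|_\cK$ is finite-dimensional, and $Q$ is coercive on its orthogonal complement in $\cK$. For $w\in\mathcal N$, the functional $Q(w,\cdot)$ factors through $\cE$. So Lemma~\ref{link}, applied with $s=T$ to the part of $w$ in $\cH_T$, shows that $v$ is bounded. By Proposition~\ref{crit}, $\mathcal N$ contains no nonzero proper variation.

Consider competitors with $\sigma=T'-T\to0$ that converge uniformly to $\bar x$. Then $\la p_f,q(T')\ra=-\int\rho r+O(\sup|q|)$, so $\int\rho r\to0$ and $\nu\to0$. As $f\ne0$, \eqref{exp1} gives $|\sigma|\le C\nu$. In particular, $\nu=0$ only for the reference trajectory. If (i) is false, there is therefore such a sequence with $\nu>0$ and
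\begin{equation}\label{contra}
\bar H\sigma\le o(\nu^2/\lambda),\qquad \lambda:=\log(1/\nu).
\end{equation}
By \eqref{exp2}, $\int\rho r=O(\nu^2)$.

\medskip\noindent\emph{Step 1: reduction to a variation.}
Let $W_k=\{|t-t_k|\le\nu^{2/3}\}$ and $\Omega=[0,T]\setminus\bigcup W_k$. Define $w=(v,\xi,\sigma)$ by
\[
v=1_\Omega\,\Pi\,\delta u,\qquad \xi_k=\int_{W_k}\delta u .
\]
On $\Omega$ we have $\delta u=v-r\bar u$ and $|v|^2\le2r$. Hence $\|w\|=O(\nu)$. Since $\rho\ge c\nu^{2/3}$ on $\Omega$, we get $\int_\Omega r=O(\nu^{4/3})$. If $T'>T$, the Cauchy--Schwarz inequality gives $\int_T^{T'}|\delta u|=O(\nu^{3/2})$.

Delete these two small parts of $\delta u$ from $y_u$ and from the bilinear term of $\Phi$. On $W_k$, replace $g$, $b$, $\rho$ by $g_k$, $b_k$, $d|t-t_k|$. These operations change $y_u$ by $O(\nu^{4/3})$ and $\Phi$ by $O(\nu^{7/3})$. Afterwards $y_u$ coincides on $\Omega$ with the curve $y$ of $w$. In particular $\cE(w)=O(\nu^{4/3})$.

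\medskip\noindent\emph{Step 2: the identity at a switching.}
Take $t_k=0$. On $W_k$ put
\[
r_\pm=1-\la u_\pm,u\ra\ge0,\qquad \cA_k=\iint_{s<t}r_-(s)\,r_+(t)\,\dd s\,\dd t\ge0 .
\]
We have
\[
\la u_-,\delta u(s)\ra=-r_-(s)+(1-\gamma)1_{s>0},\qquad \la u_+,\delta u(t)\ra=-r_+(t)+(1-\gamma)1_{t<0}.
\]
The integral of their product over $\{s<t\}$ is $\cA_k-(1-\gamma)\int_{W_k}|t|r$. Since $b_kg_k=S_k-\kappa u_+u_-^\top$ with $S_k$ symmetric,
\begin{equation}\label{area}
d\int_{W_k}|t|\,r-\iint_{s<t}\la b_kg_k\,\delta u(s),\delta u(t)\ra=-\tfrac12\la S_k\xi_k,\xi_k\ra+\kappa\,\cA_k .
\end{equation}
The only other contribution of $W_k$ to the modified $\Phi$ is $-\la b_ky(t_k),\xi_k\ra$. Together with Step 1 and \eqref{exp2}, this gives
\[
\bar H\sigma\ \ge\ Q(w)+\sum_k\kappa_k\cA_k-C\nu^{7/3}.
\]
The variation $w$ lies within $O(\nu^{4/3})$ of $\cK$, and projecting it onto $\cK$ changes $Q$ by $O(\nu^{7/3})$. So \eqref{contra} implies
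\begin{equation}\label{small}
\cA_k=o(\nu^2/\lambda),\qquad w=w^0+w^1,\quad w^0\in\mathcal N,\quad \|w^0\|=O(\nu),\quad \|w^1\|=o(\nu/\sqrt\lambda).
\end{equation}
As $\int_\Omega\rho^{-1}=O(\lambda)$, we get $\int_\Omega|v^1|=o(\nu)$. On $W_k$, $v^1=-v^0=O(\nu)$ uniformly. Therefore
\begin{equation}\label{small1}
\|v^1\|_{L^1}=o(\nu),\qquad \xi^1_k=\tilde\xi^1_k-\int_{I_k}v^1=o(\nu).
\end{equation}

\noindent\emph{Step 3: on $W_k$ the control is almost a shifted switching.}
All integrals in this step are taken within $W_k$. Choose $\tau\in W_k$ such that $\int_{s<\tau}r_-=\int_{t>\tau}r_+$. We have $r_-+r_+\ge c_0:=2-|u_-+u_+|>0$. Hence, for $s<\tau<t$,
\[
\int_{t'>s}r_+\ge\int_s^\tau(r_++r_-)\ge c_0(\tau-s),\qquad \int_{s'<t}r_-\ge\int_\tau^t(r_-+r_+)\ge c_0(t-\tau).
\]
Let $u^\tau$ equal $u_-$ before $\tau$ and $u_+$ after $\tau$. These bounds and $|u-u_\pm|^2\le2r_\pm$ give
\[
\int|t-\tau|\,|u-u^\tau|^2\le4\cA_k/c_0 .
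\]
Treating the set $|t-\tau|\le\nu^2$ separately, we obtain
\[
\int|u-u^\tau|\le4\nu^2+C(\lambda\cA_k)^{1/2}=o(\nu).
\]
Consequently
\begin{equation}\label{shift}
\xi_k=\tau e_k+o(\nu),\qquad \int_{W_k}|\delta u|=|\xi_k|+o(\nu).
\end{equation}

\noindent\emph{Step 4: conclusion.}
Along a subsequence, $w^0/\nu$ converges in $\mathcal N$. By \eqref{small1} and \eqref{shift}, the limit is proper, hence zero. Then $\|v\|_{L^1}=o(\nu)$ and $\xi_k=o(\nu)$. Step 1 and \eqref{shift} now give $\nu=o(\nu)$, a contradiction. This proves (i).

\subsection{Necessity and sharpness}
\begin{lemma}\label{real}
Assume corank one. Let $w_\eps=(v,\xi,\sigma)$ be proper variations such that, as $\eps\to0$,
\[
|w_\eps|_*=O(\eps),\qquad \|v\|_{L^\infty}=O(\eps^{1/6}),\qquad \cE(w_\eps)=O(\eps^{7/6}),\qquad \bar H\sigma=0 .
\]
Let $\varsigma=O(\eps^2)$ satisfy $\bar H\varsigma-Q(w_\eps)\ge\eps^{49/24}$. Then, for small $\eps$, there is a competitor with $T'=T+\sigma+\varsigma$ and $\nu=\|v\|_{L^1}+\sum|\xi_k|+o(\eps)$.
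\end{lemma}
\begin{proof}
Choose a linear map $a\mapsto w(a)$ from $p_f^\perp$ to the proper variations with zero time component, such that $\cE(w(a))=a$. Let $a$ range over the centred cube of half-side $\eps^{13/12}$, and put $w=w_\eps+w(a)$. For the rest of the proof, $v$ and $\xi_k=\theta_ke_k$ refer to $w$.

Define $u^w=\sqrt{1-|v|^2}\,\bar u+v$ on $[0,T']$, with $v=0$ after $T$, except between $t_k$ and $t_k+\theta_k$. There, take $u_-$ if $\theta_k>0$ and $u_+$ if $\theta_k<0$. On that interval $\int\delta u=\xi_k$, and
\[
\int\rho r-\tfrac12\la b_kg_k\xi_k,\xi_k\ra=-\tfrac12\la S_k\xi_k,\xi_k\ra+O(\eps^3).
\]
Elsewhere, $r\le\frac12|v|^2(1+|v|^2)$. The component of $\delta u$ along $\bar u$ outside the shift intervals has $L^1$ norm $O(\eps^{7/6})$. So do the parts of $v$ lost on those intervals or after $T'$. Therefore
\[
y_{u^w}(T')+\sigma f=a+O(\eps^{7/6}),\qquad
\Phi(u^w)+\tfrac12\chi\sigma^2\le Q(w)+O(\eps^{13/6})\le Q(w_\eps)+O(\eps^{25/12}).
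\]

Now use the control $(1-\beta)u^w$, with $0\le\beta\le K\eps^2$. By \eqref{exp1}, $\Delta=a+O(\eps^{7/6})$. By \eqref{exp2}, $-\la p_f,\Delta\ra<0$ when $\beta=0$. When $\beta=K\eps^2$, this quantity is at least $(K\int_0^T\rho-C+o(1))\eps^2$, with $C$ independent of $K$. It is positive for $K$ large. As $\Delta$ is continuous in $(a,\beta)$, the Poincar\'e--Miranda theorem gives a zero of $\Delta$. The value of $\nu$ follows from the construction.
\end{proof}

To prove (ii), take from Proposition~\ref{crit} a proper critical $w$ with $Q(w)<0$. Changing its sign, we may assume $\sigma\le0$. Also $\bar H\sigma=\la p_f,\cE(w)\ra=0$. Apply Lemma~\ref{real} with $w_\eps=\eps w$ and $\varsigma=-\eps^3$.

To prove (iii), suppose that one of (G), (J), (N) fails. There is a nonzero proper critical $w$ with $Q(w)\le0$, and its component $\sigma$ is zero. Lemma~\ref{real}, with $w_\eps=\eps w$ and $\varsigma=\eps^{49/24}/\bar H$, gives competitors with $\nu$ of exact order $\eps$. They violate \eqref{growth}.

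Finally, let $m\ge2$. Choose a unit vector $a\perp u_-$ at $t_1$, and put $\lambda=\log(1/\eps)$. Define $w_\eps=(v,0,0)$ by
\[
v(t_1-s)=\frac{\eps\,a}{\lambda s}\Big(1_{[\eps^{2/3},\,\eps^{1/2}]}(s)-1_{[\eps^{5/6},\,\eps^{2/3}]}(s)\Big).
\]
Then $\int v=0$, $\|v\|_{L^1}=\eps/3$, $\|v\|_{L^\infty}\le\eps^{1/6}$ and $\int\rho|v|^2=O(\eps^2/\lambda)$. With $g$ and $b$ frozen at $t_1$, both $y(T)$ and $\int\la by,v\ra$ vanish. Hence $\cE(w_\eps)=O(\eps^{3/2})$ and $Q(w_\eps)=O(\eps^2/\lambda)$. Lemma~\ref{real}, with $\varsigma=C\eps^2/\lambda$ and $C$ large, completes the proof of (iii).

\subsection{Proof of Proposition \ref{crit}}
\noindent\emph{Nonnegativity implies {\rm(G)}.}
Suppose that $\Pi_-A\Pi_-\ne0$ at $t_k$. There is a smooth $\psi:\R\to u_-^\perp$, supported in $[1,2]$, with $\int\la A\psi,\psi'\ra>0$. Let
\[
v_j(t)=\frac{\dd}{\dd t}\,\psi\Big(\frac1j\log\frac1{t_k-t}\Big)\quad\text{for }t<t_k,
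\]
and $v_j=0$ afterwards. For $w_j=(v_j,0,0)$, the norm $|w_j|_*$ is bounded, $\int\rho|v_j|^2\to0$ and $\cE(w_j)\to0$. Moreover
\[
Q(w_j)\to-\int\la b_kg_k\psi,\psi'\ra=-\tfrac12\int\la A\psi,\psi'\ra<0 .
\]
A proper correction that tends to zero in $|\cdot|_*$ makes $w_j$ critical. So $Q$ takes a negative value on a proper critical variation.

From now on assume (G). By density, we have to decide when $Q\ge0$ on $\cK$. If $w\in\cH_s$, and $w''$ is proper and located after $s$, then
\begin{equation}\label{after}
2Q(w,w'')=-\Big\la\cE(w),\int b^\top\dd\mu''\Big\ra .
\end{equation}
This is immediate for proper $w$, and extends by continuity.

\medskip\noindent\emph{The two scalar conditions.}
Let $s=t_k^-$, and let $w_*$ be the pure impulse $\xi_k=e$. Then $\cH_{t_k^+}=\cH_s\oplus\R w_*$. Suppose that $\zeta=(g_ke,\eta)\in L_s$, and let $w_\zeta$ be the variation of a corresponding field. The variation $w_\zeta-w_*$ is critical. By Lemma~\ref{link} and \eqref{after},
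\begin{equation}\label{sw}
\begin{split}
2Q(w_\zeta-w_*)&=\la\eta,g_ke\ra+2\la b_kg_ke,e\ra-\la S_ke,e\ra\\
&=\la\ell\zeta,e\ra+d(1-\gamma)=d(1-\gamma)\big(1+\vartheta_k(\zeta)\big).
\end{split}
\end{equation}
Likewise, let $s=T$ and $w_*=(0,0,1)$, so that $\cH=\cH_T\oplus\R w_*$. For $\zeta=(f,\eta)\in L_T$, the variation $w_\zeta-w_*$ is critical, and \eqref{dH} gives
\begin{equation}\label{end}
2Q(w_\zeta-w_*)=\la\eta,f\ra+\chi=\dd H^{\max}(\zeta).
\end{equation}

\noindent\emph{Nonnegativity implies {\rm(J)}.}
Conditions (J2) and (J3) follow from \eqref{sw} and \eqref{end}. For (J1), let $\eta\perp\pi L_s$. Since $L_s$ is Lagrangian, $(0,\eta)\in L_s$. By Lemma~\ref{link}, a corresponding variation $w\in\cK_s$ has $Q(w)=0$. So it is $Q$-orthogonal to $\cK$. Every $y\in R_s\cap R_s'$ can be written $y=\cE(w')=-\cE(w'')$, with $w'$ and $w''$ proper and located before and after $s$ respectively. Lemma~\ref{link} and \eqref{after} give
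\begin{equation}\label{split}
2Q(w,w'+w'')=\la\eta,\cE(w')\ra .
\end{equation}
Thus $\la\eta,y\ra=0$, which proves (J1).

\medskip\noindent\emph{Condition {\rm(J)} implies nonnegativity.}
We propagate the property ``$Q\ge0$ on $\cK_s$'' along $\cT$, starting from $\cK_0=0$.

If $s$ is not the left end of an arc, $\bigcup_{s'<s}\cH_{s'}$ is dense in $\cH_s$. Hence $\bigcup_{s'<s}\cK_{s'}$ is dense in $\cK_s$, and the property passes to the limit from the left.

Suppose next that it holds at $s$, and that $s$ is not the right end of an arc. Let $w$ belong to the null space $\mathcal N_s$ of $Q|_{\cK_s}$. Then $2Q(w,\cdot)=\la\eta,\cE(\cdot)\ra$ on $\cH_s$ for some $\eta$. By Lemma~\ref{link}, $(0,\eta)\in L_s$, so $\eta\perp\pi L_s$. Splitting proper critical variations at $s$, we see from (J1) and \eqref{split} that $\mathcal N_s$ is $Q$-orthogonal to all of $\cK$.

If the property failed at times $s_j\downarrow s$, we could therefore choose $w_j\in\cK_{s_j}$, orthogonal to $\mathcal N_s$, with $\|w_j\|=1$ and $Q(w_j)<0$. Since $\bigcap_j\cH_{s_j}=\cH_s$, a weak limit $w$ of a subsequence lies in $\cK_s$. It is orthogonal to $\mathcal N_s$, and $Q(w)\le0$ by Lemma~\ref{hilb}. So $w=0$. The same lemma then gives $Q(w_j)\to\frac12$ along the subsequence, a contradiction.

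It remains to pass from $t_k^-$ to $t_k^+$, and from $\cK_T$ to $\cK$. Let $s=t_k^-$ or $s=T$. Up to a factor, a new critical element has the form $w'-w_*$, with $w'\in\cH_s$ and $\cE(w')=\cE(w_*)\in R_s\cap R_s'$. By (J1), some $\zeta\in L_s$ projects onto this vector. The difference $w'-w_\zeta\in\cK_s$ is $Q$-orthogonal to $w_\zeta$ by Lemma~\ref{link}, and to $w_*$ by \eqref{after}. Hence
\[
Q(w'-w_*)=Q(w'-w_\zeta)+Q(w_\zeta-w_*)\ge0,
\]
by \eqref{sw} and (J2), or by \eqref{end} and (J3).

\medskip\noindent\emph{Strict positivity.}
Assume $Q\ge0$ on $\cK$. If $f=0$, then $(0,0,1)$ is a proper critical variation on which $Q$ vanishes. Let $f\ne0$. A critical $w$ has $Q(w)=0$ exactly when $2Q(w,\cdot)=\la\eta,\cE(\cdot)\ra$ on $\cH$ for some $\eta$. By Lemma~\ref{link}, this means that $(v,\xi,0)$ is the variation of a broken Jacobi field with $\zeta(T)=(-\sigma f,\eta)$, and that $\chi\sigma=\la\eta,f\ra$. By \eqref{dH}, the last equation is $\dd H^{\max}(\zeta(T))=0$. The field is proper exactly when $w$ is, and trivial exactly when $w=0$. So strict positivity is equivalent to (N). \qed

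\section{A determinant test and short arcs}
Let $\bar z$ be normal and satisfy (A) and (G). The constant field $(0,p_f)$ belongs to every $L_s$. Complete it to a basis of $L_s$ by $\zeta_1,\dots,\zeta_{n-1}$. At $t_k^+$, use the image under $\Theta_k$ of the basis chosen at $t_k^-$. Put
\[
D(s)=\det(f,\pi\zeta_1,\dots,\pi\zeta_{n-1}).
\]

\begin{corollary}\label{det}
Let $\bar z$ be normal and satisfy {\rm(A)} and {\rm(G)}. If $D(s)\neq0$ for $0<s\le T$, and $D(t_k^-)D(t_k^+)>0$ for all $k$, then $\bar x$ is a strict strong local minimizer and \eqref{growth} holds.

Conversely, suppose that $R_s\cap R_s'=p_f^\perp$ for $0<s<T$. If $\bar x$ is a strong local minimizer, then $D(s)\ne0$ for $0<s<T$, and $D(t_k^-)D(t_k^+)>0$ for all $k$.
\end{corollary}
\begin{proof}
The condition $D(s)\ne0$ means that $\pi L_s=p_f^\perp$. When it holds at $t_k^-$, the map $\Theta_k$ induces on $p_f^\perp$ a perturbation of the identity of rank at most one. Its determinant is $D(t_k^+)/D(t_k^-)=1+\vartheta_k(\zeta)$, where $\pi\zeta=g_ke$. The converse now follows from Theorem~\ref{main}(ii), and the hypotheses of the direct statement imply (J).

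They also imply (N). For a field as in (N), $\pi\zeta(T)\in\R f\cap p_f^\perp=\{0\}$. As $D(T)\neq0$, the vector $\zeta(T)$ is a multiple of $(0,p_f)$. As $\dd H^{\max}(0,p_f)=\bar H>0$, it is zero. A proper field that vanishes at $T$ vanishes identically, by Lemma~\ref{fields}.
\end{proof}

For $m=2$ and one switching, the spaces $L_s$ after $t_1$ are spanned by the proper fields and by the solution issued from $Za$ at $t_1^+$, with $0\ne a\perp u_+$. This last solution supplies the column mentioned in the introduction. It can decide optimality on its own, as the following example shows.

\medskip\noindent\textbf{Example.}
Consider
\[
\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=1+x_1+\tfrac12x_2^2,
\]
and the extremal $x_1=-|t|$, $x_2=0$, $p=(-t,0,1)$ on $[-T_-,T_+]$, with $T_\pm>0$. It is normal, has corank one, and switches at $0$. At interior times $R_s\cap R_s'=\R\,\partial_{x_2}$, and (J2) and (J3) are void. The second component of a Jacobi field solves
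\[
\tfrac{\dd}{\dd t}\big(|t|\,\dot y_2\big)+y_2=0 .
\]
On each side of $0$, the solutions are spanned by the Bessel functions $J_0(2\sqrt{|t|})$ and $Y_0(2\sqrt{|t|})$. Only the multiples of the first are bounded, and \eqref{jump} lets $y_2$ jump freely at $0$.

Let $j$ be the first positive zero of $J_0$. The ratio $Y_0/J_0$ increases from $-\infty$ to $+\infty$ on $(0,j)$. Hence (J1) holds exactly when both $T_\pm\le j^2/4$. In this range, (N) fails only if $T_-=T_+=j^2/4$. Apart from that one case, Theorem~\ref{main} shows that the trajectory is locally optimal if and only if $\max(T_-,T_+)\le j^2/4$. The loss of optimality after time $j^2/4$ is caused by a field that is identically zero before the switching.

\begin{corollary}\label{short}
Let an extremal pass, at an interior time, through a point of $\Sigma_-$ at which the identities in {\rm(G)} hold. Assume that $F_0,\dots,F_m$ are independent at its projection. Then every sufficiently short arc around that time is the unique time-optimal trajectory between its endpoints, among all admissible trajectories.
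\end{corollary}
For a normal extremal it is enough that $F_1,\dots,F_m$ be independent, because $H_0>0$ and $H_I=0$ at the switching. For $m=2$ there is no condition on $H_{12}$ beyond the one that defines $\Sigma_-$.
\begin{proof}
Put the switching at time $0$ and restrict to $[-\eps,\eps]$. The bounds and Lipschitz constants of $g$ and $b$, and the number $\chi$, are bounded uniformly in $\eps$. For a critical variation put $\beta^2=\int\rho|v|^2$. Then
\[
g_0\tilde\xi+\sigma f=-\int(g-g_0)v=O(\eps\beta),
\]
where $g_0$ is the value at the switching. By independence, $|\tilde\xi|+|\sigma|\le C\eps\beta$ for small $\eps$. As in \eqref{logb}, $|y|+|Y|\le C\beta(1+\log(\eps/|t|))^{1/2}$. Formula \eqref{Qreg} then gives $Q\ge(\frac12-C\eps)\beta^2$. Also, $\beta=0$ forces $w=0$. By Proposition~\ref{crit} and Theorem~\ref{main}(i), the arc is a strict strong local minimizer for some fixed small $\eps$.

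Now take a subarc around $0$ of duration $\eps'\ll\eps$. Any trajectory that joins its endpoints in time at most $\eps'$ stays within $O(\eps')$ of the switching point. Substituting it for the subarc gives a competitor for the fixed arc that is $O(\eps')$-close to it and not slower. For small $\eps'$, this competitor must be the reference trajectory.
\end{proof}

\section{Conclusions}
Across nondegenerate interior switchings, local time optimality with control in a ball is tested by the bracket identity (G) and by the broken Jacobi fields \eqref{jump}. In corank one, the sufficient and the necessary conditions differ only by the nondegeneracy condition (N) at the final time. We have not treated switchings on the boundary of $\Sigma_-$, whose flow is studied in \cite{OR} for the disk in dimension four, nor necessary conditions in higher corank.

\end{document}
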